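\documentclass[letterpaper,11pt,leqno]{amsart}
\usepackage{amsmath,amssymb,geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{claim}[thm]{Claim}

\newcommand{\N}{\mathbf{N}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Argmin}{Argmin}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[The optimal rate of the forward-backward penalty scheme]
{The optimal rate of the forward-backward penalty scheme for regular
strongly monotone problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how fast the splitting forward-backward penalty algorithm
\[
x_{n+1}=(I+\lambda_nA+\lambda_n\beta_n\partial\Psi_2)^{-1}
(x_n-\lambda_n\nabla\Phi(x_n)-\lambda_n\beta_n\nabla\Psi_1(x_n))
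\]
can solve $0\in Ax+\nabla\Phi(x)+N_C(x)$, where
$C=\Argmin\Psi_1\cap\Argmin\Psi_2$, when its parameters are chosen freely.
We assume that $A$ is strongly monotone or $\Phi$ is strongly convex, that
the two gradients are Lipschitz-continuous, and that the problem is regular:
at the solution $x^*$ it has a first-order model which satisfies an error
bound. Regularity holds for polyhedral nonsmooth terms together with
quadratic penalizations of closed-range linear equations and of finitely many
smooth convex inequalities, whenever Lagrange multipliers exist.

With the usual short steps, the error can stay above $1/(5n)$ on such a
problem in the plane. We give explicit parameters, with $O(\sqrt n)$ long
steps among the first $n$, for which $\|x_n-x^*\|\le Ke^{-c\sqrt n}$ for all
$n$. Conversely, we construct one problem of the class, infinite-dimensional
and linearly constrained, and one starting point, for which
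$\|x_n-x^*\|\ge e^{-c'\sqrt n}$ for all $n$ and all real parameters, however
they are selected. So the best rate available on the whole class is
$\exp(-\Theta(\sqrt n))$, with constants depending on the problem.
\end{abstract}

\maketitle

\section{Introduction}

In 1943, R. Courant \cite{Cou} proposed to handle a constraint by adding to
the objective $\Phi$ a large multiple $\beta\Psi$ of a nonnegative function
that vanishes on the feasible set. The weakness of this idea is well known.
With a smooth penalty, an accuracy $\delta$ typically requires $\beta$ of
order $1/\delta$. Gradient steps are then stable only if their size is of
order $\delta$, and about $1/\delta$ of them are needed. In 1969,
M. Hestenes \cite{Hes} and M. Powell \cite{Pow} avoided the difficulty by
storing and updating a Lagrange multiplier. In 1976, R.T. Rockafellar
\cite{Roc} proved that this method converges linearly on convex programs with
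a Lipschitz stability property.

In 2010, H. Attouch and M.-O. Czarnecki \cite{AC} returned to pure
penalization, with a parameter that grows along the trajectory:
\[
\dot x(t)+Ax(t)+\beta(t)\partial\Psi(x(t))\ni0 .
\]
Backward, forward and forward-backward discretizations followed
\cite{ACP1,Pey,ACP2}. In 2014, M.-O. Czarnecki, N. Noun and J. Peypouquet
\cite{CNP} gathered them into one algorithm,
\[
x_{n+1}=(I+\lambda_nA+\lambda_n\beta_n\partial\Psi_2)^{-1}
(x_n-\lambda_n\nabla\Phi(x_n)-\lambda_n\beta_n\nabla\Psi_1(x_n)),
\quad n\ge1,\tag{SFBP}
\]
for the variational inequality
\begin{equation}\label{VI}
0\in Ax+\nabla\Phi(x)+N_C(x),\qquad C=\Argmin\Psi_1\cap\Argmin\Psi_2 .
\end{equation}
The algorithm keeps a single vector and never projects onto $C$. When $A$ is
strongly monotone or $\Phi$ is strongly convex, they prove strong convergence
under a qualification condition, the summability condition of \cite{AC}, and
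\begin{equation}\label{classical}
\sum_n\lambda_n=\infty,\qquad \sum_nL_\Phi\lambda_n^2<\infty,\qquad
\limsup_{n\to\infty}L_{\Psi_1}\lambda_n\beta_n<2 ,
\end{equation}
where $L_\Phi$ and $L_{\Psi_1}$ are the Lipschitz constants of the gradients.
They give no rate.

\subsection*{Speed of convergence}
Rates for schemes of this family have since been obtained under growth
conditions on the penalty, with or without momentum; see \cite{BCCH,SBY} and
the references there. For penalties that are not exact, these rates are
powers of $n$. One may therefore ask whether slow convergence is the price of
having no multiplier, or only a consequence of the way the parameters have
been chosen.

We answer this question for strongly monotone problems that are regular in
the sense of Hypothesis (H) below. This class includes convex programs with
nonlinear inequalities and polyhedral nonsmooth terms, without linear
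independence of the constraints or strict complementarity
(Proposition~\ref{P:class}). Write $x^*$ for the solution. We prove the
following.
\begin{itemize}
\item[i)] On every problem of the class, suitable parameters give
$\|x_n-x^*\|\le Ke^{-c\sqrt n}$ for the whole sequence
(Theorem~\ref{T:upper}). They can be generated from $L_\Phi$, $L_{\Psi_1}$
and the lengths of the past steps alone (Theorem~\ref{T:adaptive}).
\item[ii)] On one problem of the class, from one starting point, every choice
of parameters gives $\|x_n-x^*\|\ge e^{-c'\sqrt n}$ for all $n$
(Theorem~\ref{T:lower}). This covers line searches, random rules, negative
steps, and rules that know the solution.
\item[iii)] With the usual short steps, the error can remain above $1/(5n)$,
even for two linear inequalities in the plane (Proposition~\ref{P:short}).
\end{itemize}
Thus a change of parameters alone brings the number of iterations needed for
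an accuracy $\delta$ down to $O(\log^2(1/\delta))$, and no further change can
improve this order on the whole class. The problem in ii) is solved in
$O(\log(1/\delta))$ iterations if a multiplier may be stored.

\subsection*{Long steps}
When $\beta$ is large, the vector $\beta\nabla\Psi_1(x)$ plays the role of a
multiplier. We show that $O(\log\beta)$ short steps compute it with an error
of order $1/\beta$, although they hardly move the iterate. The constraint
force is then balanced, and one step of size independent of $\beta$ makes
real progress. That step spoils the multiplier, which must be computed again.
The lower bound shows that this repeated computation cannot be avoided.

Alternating many short steps with a long one is a known way to treat two time
scales. It is used for stiff differential equations \cite{GK}, and in
unconstrained optimization by Oymak \cite{Oym}, Kelner et al.\ \cite{Kel},
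and Davis, Drusvyatskiy and Jiang \cite{DDJ}. Our contribution to the upper
bound is to show that it works for (SFBP), with nonsmooth terms and with
degenerate nonlinear constraints. The lower bound uses a chain of coordinates
that must be discovered one at a time, an idea from \cite{NY}, in the robust
form of \cite{CDHS}. What we add is a mechanism that makes the $j$-th link
cost of the order of $j$ iterations.

\subsection*{Organization of the paper}
Section~\ref{S:main} contains the hypothesis and the statements.
Section~\ref{S:comparison} treats special cases and relates them to earlier
work. Section~\ref{S:example} applies the results to a sparse control
problem. All remaining proofs are in Section~\ref{S:proofs}.

\section{Main results}\label{S:main}

Let $\HH$ be a real Hilbert space and let $A:\HH\rightrightarrows\HH$ be
maximal monotone. The functions $\Phi,\Psi_1:\HH\to\R$ are convex and
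differentiable, and $\Psi_2:\HH\to\R\cup\{+\infty\}$ is proper,
lower-semicontinuous and convex. We write $t_+=\max(t,0)$.

A map $R$ is \emph{firmly nonexpansive} if
$\|Rx-Ry\|^2+\|(I-R)x-(I-R)y\|^2\le\|x-y\|^2$ for all $x,y$; then so is
$I-R$. Resolvents of maximal monotone operators are firmly nonexpansive. By
the Baillon-Haddad theorem \cite{BH}, if $F$ is convex and $\lambda\nabla F$
is nonexpansive, with $\lambda>0$, then $\lambda\nabla F$ is firmly
nonexpansive. Equivalently,
\begin{equation}\label{BH}
\lambda\|\nabla F(x)-\nabla F(y)\|^2\le\langle\nabla F(x)-\nabla F(y),x-y\rangle .
\end{equation}

\subsection{Assumptions}
Hypothesis (H) consists of four parts. It involves two numbers
$\gamma,\eps_1>0$, fixed from now on.
\begin{itemize}
\item[i)] The operator $A+\beta\partial\Psi_2$ is maximal monotone for every
$\beta>0$. Either $A$ is strongly monotone or $\Phi$ is strongly convex, and
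\eqref{VI} has a solution $x^*$.
\item[ii)] The gradients $\nabla\Phi$ and $\nabla\Psi_1$ are
Lipschitz-continuous, and $\eps_1L_\Phi+\gamma L_{\Psi_1}\le1$.
\item[iii)] There are a map $P:\HH\to\HH$ and a maximal monotone operator $B$
such that, as $\eps\to0^+$, uniformly for $\xi$ in bounded sets,
\begin{align*}
\nabla\Psi_1(x^*+\eps\xi)&=\eps P\xi+O(\eps^2),\\
(I+\eps A+\gamma\partial\Psi_2)^{-1}(x^*+\eps\xi)
&=x^*+\eps(I+B)^{-1}\xi+O(\eps^2).
\end{align*}
\item[iv)] The operator $\TT=B+\nabla\Phi(x^*)+\gamma P$ has a nonempty set of
zeros $Z$. For every bounded set there is $\kappa>0$ such that
$\dist(\xi,Z)\le\kappa\|v\|$ for all $\xi$ in that set and all $v\in\TT\xi$.
\end{itemize}

\subsubsection*{On Parts i) and ii)}
They make the iterates well defined and the solution unique. The inequality
in ii) only restricts the choice of $\gamma$ and $\eps_1$.

\subsubsection*{On Parts iii) and iv)}
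These are what we call regularity. The operator $\TT$ is a first-order model
of the penalized problem at $x^*$. It does not see the curvature of $\Phi$,
and $Z$ is usually unbounded. Without an error bound, the known worst-case
lower bounds for first-order methods are polynomial, already for linear
constraints and a strongly convex objective \cite{OX}.

For the usual constraints, regularity reduces to the existence of
multipliers. Consider
\begin{equation}\label{data}
A=A_0+\partial(h\circ\Lambda),\qquad
\Psi_1(x)=\tfrac12\|Mx-b\|^2+\sum_{i=1}^m\pi(g_i(x)),\qquad
\Psi_2=\delta_{\Lambda^{-1}(\Pi)},
\end{equation}
where $\delta$ denotes an indicator function and
\begin{itemize}
\item $A_0:\HH\to\HH$ is monotone and Lipschitz-continuous;
\item $\Lambda:\HH\to\R^p$ is bounded and linear, $h$ is a maximum of finitely
many affine functions on $\R^p$, and $\Pi\subset\R^p$ is a convex polyhedron;
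\item $M$ is a bounded linear operator with closed range in a Hilbert space;
\item each $g_i:\HH\to\R$ is convex with a locally Lipschitz gradient;
\item $\pi:\R\to\R$ is convex and differentiable, with
$\pi(t)=\frac12t_+^2$ for $t\le1$.
\end{itemize}
A \emph{KKT point} is a point $x^*$ with $Mx^*=b$, $\Lambda x^*\in\Pi$ and
$g_i(x^*)\le0$ for all $i$, such that
\begin{equation}\label{KKT}
0\in Ax^*+\nabla\Phi(x^*)+\partial\Psi_2(x^*)+M^*\eta
+\sum_{i:\,g_i(x^*)=0}\nu_i\nabla g_i(x^*)
\end{equation}
for some $\eta$ and some $\nu_i\ge0$.

\begin{prop}\label{P:class}
Let the data be as in \eqref{data}, with $A$ strongly monotone or $\Phi$
strongly convex. If Part ii) of {\rm(H)} holds and a KKT point exists, then
{\rm(H)} holds.
\end{prop}

\subsection{Convergence results}
Set $\eps_k=2^{1-k}\eps_1$. Given an integer $G\ge1$, the schedule
$\Sigma(G)$ runs through the \emph{stages} $k=1,2,\dots$ During stage $k$ the
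penalization parameter is $\beta_n=\gamma/\eps_k$. The stage consists of $G^2$
\emph{rounds}, and each round consists of
\[
Gk\ \text{\emph{short} steps with }\lambda_n=\eps_k,
\quad\text{followed by one \emph{long} step with }\lambda_n=1/G.
\]
The sequence $(\beta_n)$ is nondecreasing, $\sum\lambda_n=\infty$, and
$\sum\lambda_n/\beta_n<\infty$. We have $\lambda_n\beta_n=\gamma$ except at
$O(\sqrt n)$ of the first $n$ indices. Along these exceptions,
$\lambda_n\beta_n\to\infty$.

\begin{thm}\label{T:upper}
Let {\rm(H)} hold and let $R>0$. There exist $G_0$ and $K$ such that, if
$G\ge G_0$ and $\|x_1-x^*\|\le R$, the sequence generated by {\rm(SFBP)} with
the schedule $\Sigma(G)$ satisfies
\[
\|x_n-x^*\|\le K\,2^{-\sqrt{n/(2G^3)}}\qquad\text{for all }n\ge1 .
\]
\end{thm}

The threshold $G_0$ depends on constants that are seldom known. The following
\emph{adaptive rule} does without them. Call $\|x_{n+1}-x_n\|$ the length of
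step $n$, and begin with $G=1$.
\begin{itemize}
\item[(a)] Perform short steps of stage $1$ until one has length at most $1$.
\item[(b)] Follow $\Sigma(G)$ from its beginning. Interrupt it if, in some
stage $k$, a step has length greater than $G\eps_k$, or the last short step of
a round has length greater than $G\eps_k^2$. In that case, replace $G$ by
$G+1$ and return to (a), from the current point.
\end{itemize}

\begin{thm}\label{T:adaptive}
Let {\rm(H)} hold and let the parameters follow the adaptive rule. For every
$x_1\in\HH$ there exist $K,c>0$ such that $\|x_n-x^*\|\le Ke^{-c\sqrt n}$ for
all $n\ge1$.
\end{thm}

\subsection{Lower bounds}
The square root cannot be improved.

\begin{thm}\label{T:lower}
There exist a separable Hilbert space $\HH$, a $\frac12$-strongly convex
function $\Phi$ with $\frac52$-Lipschitz gradient, a bounded linear operator
$M$ with $I\le MM^*\le2I$, a point $x_1\in\HH$ and a constant $c'>0$ with the
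following property. Set $\Psi_1(x)=\frac12\|Mx\|^2$ and let $x^*$ minimize
$\Phi$ on $\ker M$. For all real sequences $(a_n)$ and $(b_n)$, the iterates
\begin{equation}\label{plane}
x_{n+1}=x_n-a_n\nabla\Phi(x_n)-b_n\nabla\Psi_1(x_n)
\end{equation}
satisfy $\|x_n-x^*\|\ge e^{-c'\sqrt n}$ for all $n\ge1$.
\end{thm}

Iteration \eqref{plane} contains (SFBP) with $A=0$ and $\Psi_2=0$. The problem
satisfies (H) by Proposition~\ref{P:class}, because $\nabla\Phi(x^*)$ lies in
$(\ker M)^\perp$, which is the range of $M^*$. Its best attainable rate is
therefore $\exp(-\Theta(\sqrt n))$. The problem is fixed before the
parameters, so it does not matter how these are computed. We do not determine
the best constant in the exponent, and particular problems may of course be
solved faster.

The long steps cannot be dispensed with either.

\begin{prop}\label{P:short}
Let $\Psi_2=0$ and let $\lambda_n,\beta_n>0$.
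\begin{itemize}
\item[i)] Assume Parts i) and ii) of {\rm(H)}, and
$0\notin Ax^*+\nabla\Phi(x^*)$. If $\sum\lambda_n=\infty$ and
$(\lambda_n\beta_n)$ is bounded, then $\sum\|x_n-x^*\|=\infty$.
\item[ii)] On $\R^2$, take $A=0$, $\Phi(z,y)=\frac12z^2+\frac12(y-1)^2$,
$\Psi_1(z,y)=\frac12y_+^2+\frac12(y-z)_+^2$ and $x_1=(0,1)$. If
$\lambda_n(1+\beta_n)\le1$ for all $n$, then $\|x_n-x^*\|\ge1/(5n)$ for all
$n$.
\end{itemize}
\end{prop}

The problem in ii) satisfies (H). Since it has $L_{\Psi_1}>2$, parameters that
obey \eqref{classical} satisfy $\lambda_n(1+\beta_n)\le1$ from some index on.

\section{Comparison with classical and more recent methods}\label{S:comparison}

\subsection{The backward treatment of the penalty}
Let (H) hold with $\Psi_1=0$, so that the whole penalty is treated implicitly,
as in \cite{ACP1}. Take $\lambda_n=\eps_1$ and $\beta_n=\gamma/\eps_n$. By
Lemmas~\ref{L:step} and \ref{L:model} below, step $n$ is a contraction, with a
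factor independent of $n$, whose fixed point is at distance $O(2^{-n})$ from
$x^*$. Convergence is then linear. The square root is thus due to the forward
step on the penalty.

\subsection{The forward algorithm}
With $A=0$ and $\Psi_2=0$, (SFBP) is the diagonal gradient scheme of
\cite{Pey}. Consider the program
\begin{equation}\label{NLP}
\min\{\Phi(x):Mx=b,\ g_1(x)\le0,\dots,g_m(x)\le0\},
\end{equation}
and define $\Psi_1$ by \eqref{data} with $\pi(t)=t-\frac12$ for $t\ge1$.

\begin{cor}\label{C:NLP}
Let $\Phi$ be strongly convex and the $g_i$ convex, all with Lipschitz
gradients. Assume that each $g_i$ is affine or bounded from below, that $M$
has closed range, and that \eqref{NLP} has a KKT point $x^*$. Then
$\nabla\Psi_1$ is Lipschitz-continuous and, under the adaptive rule, the
iterates
$x_{n+1}=x_n-\lambda_n\nabla\Phi(x_n)-\lambda_n\beta_n\nabla\Psi_1(x_n)$
satisfy $\|x_n-x^*\|\le Ke^{-c\sqrt n}$ for some $K,c>0$.
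\end{cor}

\begin{proof}
The gradient $\nabla g_i$ is bounded on $\{g_i\le1\}$: it is constant, or else
$\|\nabla g_i\|^2\le2L_{g_i}(g_i-\inf g_i)$. Since $\pi'$ is bounded,
nonexpansive, and constant on $[1,\infty)$, the map $\pi'(g_i)\nabla g_i$ is
Lipschitz-continuous. Apply Proposition~\ref{P:class} and
Theorem~\ref{T:adaptive}.
\end{proof}

\subsubsection*{Inexact projections}
For linear equations alone, one can follow each gradient step on $\Phi$ by
more and more gradient steps on $\Psi_1$, which approximate the projection.
For consensus constraints this is the method of Berahas, Bollapragada, Keskar
and Wei \cite{BBKW}. It reaches an accuracy $\delta$ in
$O(\log^2(1/\delta))$ steps, at the ends of the inner loops, and is the
closest precedent of Theorem~\ref{T:upper} that we know.
Theorem~\ref{T:lower} shows that this order is optimal for general linear
equations. Proposition~\ref{P:short} ii) shows that short steps do not achieve
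it for inequalities, not even along a subsequence.

\subsubsection*{Two time scales}
Luenberger \cite{Lue} exploited the two clusters in the spectrum of a
penalized Hessian by means of conjugate gradients, which store an additional
vector. Among gradient methods with long steps, \cite{Oym} assumes a bimodal
spectrum, and \cite{Kel} a sum of functions acting on orthogonal subspaces.
The method of \cite{DDJ} follows a smooth manifold, and has local complexity
$O(\log^2(1/\delta))$ for functions with quartic growth. Under (H), the
penalized problem need not have a Hessian or a stable set of active
constraints. The error bound for $\TT$ takes the place of these structures.

\subsection{Methods with a multiplier}
On the problem of Theorem~\ref{T:lower}, the primal-dual iteration
\[
x_{n+1}=x_n-s(\nabla\Phi(x_n)+M^*\eta_n),\qquad\eta_{n+1}=\eta_n+sMx_n
\]
converges linearly for small $s>0$; compare \cite{DH}. Indeed, for small
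$t>0$, the Lipschitz operator $(x,\eta)\mapsto(\nabla\Phi(x)+M^*\eta,-Mx)$ is
strongly monotone for the equivalent squared norm
$\|x\|^2+\|\eta\|^2+2t\langle Mx,\eta\rangle$. An iteration uses $\nabla\Phi$,
$M$ and $M^*$ once each, as \eqref{plane} does. On this problem, storing a
multiplier gives linear convergence, and no tuning of the parameters in
\eqref{plane} can replace it.

\section{An illustration: sparse control with piecewise constant inputs}
\label{S:example}

Consider the control problem of \cite[Section 4]{CNP}, with controls in the
space $U$ of vector-valued step functions on a fixed finite partition of
$[0,T]$, endowed with the $L^2$ norm. The linear state equation reads
$y=\mathcal Ku+z_0$, where $\mathcal K:U\to L^2$ is linear. The problem is
\[
\min\Big\{\tfrac12\|y-\bar y\|_{L^2}^2+\|u\|_{L^2}^2+\sum_i\|u_i\|_{L^1}\ :\
y=\mathcal Ku+z_0,\ |u_i|\le1\text{ for all }i\Big\}.
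\]
On $\HH=U\times L^2$, let $\Phi$ be the quadratic part of the cost and $A$ the
subdifferential of the $L^1$ part. Let $\Psi_2$ be the indicator function of
the bounds, and $\Psi_1=\frac12\|\mathcal Ku+z_0-y\|^2$. With
$r_n=\mathcal Ku_n+z_0-y_n$, (SFBP) becomes
\[
y_{n+1}=y_n-\lambda_n(y_n-\bar y)+\lambda_n\beta_nr_n,\qquad
u_{n+1}=S_{\lambda_n}\big(u_n-2\lambda_nu_n-\lambda_n\beta_n\mathcal K^*r_n\big),
\]
where $S_\lambda$ is soft thresholding at level $\lambda$ followed by
truncation to $[-1,1]$.

These data have the form \eqref{data}, since $U$ is finite-dimensional and
$M(u,y)=\mathcal Ku-y$ is onto. The optimality condition for the problem in
$u$ alone gives \eqref{KKT} with $\eta=y^*-\bar y$. Under the adaptive rule,
controls and states therefore converge at the rate $e^{-c\sqrt n}$, with no
nondegeneracy assumption on the optimal control. The constants depend on the
partition, and we make no claim for general measurable controls.

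\section{Proofs}\label{S:proofs}

In Subsections \ref{SS:prelim} and \ref{SS:upper} we assume (H). Let $\mu>0$
be a modulus of strong monotonicity of $A$ or of $\nabla\Phi$. Decreasing it
if necessary, we assume $\mu\le1$ and $\mu\eps_1\le1$. Set
\[
F_\beta=\Phi+\beta\Psi_1,\qquad
T_{\lambda,\beta}=(I+\lambda A+\lambda\beta\partial\Psi_2)^{-1}
\circ(I-\lambda\nabla F_\beta).
\]

\subsection{The effect of the short steps}\label{SS:prelim}

\begin{lem}\label{L:step}
Let $\lambda,\beta>0$, $x,x'\in\HH$ and
$v=\nabla F_\beta(x)-\nabla F_\beta(x')$. Then
\begin{equation}\label{long}
\|T_{\lambda,\beta}x-T_{\lambda,\beta}x'\|^2
\le(1+\lambda\mu)^{-1}\|x-x'\|^2+\lambda^2\|v\|^2 .
\end{equation}
If $\lambda(L_\Phi+\beta L_{\Psi_1})\le1$ and $\lambda\mu\le1$, then
$T_{\lambda,\beta}$ is a contraction with factor $1-\lambda\mu/4$.
\end{lem}

\begin{proof}
Put $u=x-x'$. Since $\langle v,u\rangle\ge0$,
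\[
\|u-\lambda v\|^2=\|u\|^2-2\lambda\langle v,u\rangle+\lambda^2\|v\|^2
\le\|u\|^2-\lambda\langle v,u\rangle+\lambda^2\|v\|^2 .
\]
If $\Phi$ is strongly convex, use $\langle v,u\rangle\ge\mu\|u\|^2$, the
inequality $1-\lambda\mu\le(1+\lambda\mu)^{-1}$, and the nonexpansiveness of
the resolvent. If $A$ is strongly monotone, use the fact that the resolvent is
$(1+\lambda\mu)^{-1}$-Lipschitz. In both cases we get \eqref{long}.

Under the bound on $\lambda$, \eqref{BH} gives
$\|u-\lambda v\|^2\le\|u\|^2-\lambda\langle v,u\rangle$. So \eqref{long} holds
without its last term. Finally, $(1+t)^{-1/2}\le1-t/4$ on $[0,1]$.
\end{proof}

Let $T_k=T_{\eps_k,\gamma/\eps_k}$ be the short step of stage $k$. By
Lemma~\ref{L:step} it has a unique fixed point $\bar x_k$, and
\begin{equation}\label{residual}
\|x-\bar x_k\|\le\frac4{\mu\eps_k}\|T_kx-x\|\qquad\text{for all }x\in\HH .
\end{equation}
The point $\bar x_k$ is the zero of $A+\beta\partial\Psi_2+\nabla F_\beta$ for
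$\beta=\gamma/\eps_k$. Hence the long step of stage $k$ also fixes it. We look
at $T_k$ at the scale $\eps_k$, and compare it with the forward-backward map
of the model:
\[
\Theta_k\xi=\frac{T_k(x^*+\eps_k\xi)-x^*}{\eps_k},\qquad
\Theta\xi=(I+B)^{-1}\big(\xi-\nabla\Phi(x^*)-\gamma P\xi\big).
\]
The set of fixed points of $\Theta$ is $Z$. Write $d=\dist(\cdot,Z)$.

\begin{lem}\label{L:model}
The following holds.
\begin{itemize}
\item[i)] The maps $\gamma P$ and $\Theta$ are nonexpansive, and $P$ is
constant on $Z$.
\item[ii)] For every ball there are $K_1>0$ and $\vartheta\in(0,1)$ such that,
for all $\xi$ in the ball and all $k\ge1$,
\[
\|\eps_k^{-1}\nabla\Psi_1(x^*+\eps_k\xi)-P\xi\|\le K_1\eps_k,\qquad
\|\Theta_k\xi-\Theta\xi\|\le K_1\eps_k,\qquad
d(\Theta\xi)\le\vartheta\,d(\xi).
\]
\item[iii)] There is $\rho>0$ such that $\|\bar x_k-x^*\|\le\rho\eps_k$ for
all $k\ge1$.
\end{itemize}
\end{lem}

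\begin{proof}
i) The maps $\xi\mapsto\gamma\eps^{-1}\nabla\Psi_1(x^*+\eps\xi)$ are firmly
nonexpansive by \eqref{BH}, and so is their limit $\gamma P$. Thus $\Theta$ is
the composition of two firmly nonexpansive maps. For $\zeta,\zeta'\in Z$, the
monotonicity of $B$ gives $\langle P\zeta-P\zeta',\zeta-\zeta'\rangle\le0$.
Firm nonexpansiveness then forces $P\zeta=P\zeta'$.

ii) For large $k$, the first two estimates follow from Part iii) of (H), the
Lipschitz continuity of $\nabla\Phi$ and the nonexpansiveness of $(I+B)^{-1}$.
For each of the finitely many remaining $k$, the left-hand sides are bounded
on the ball, so it suffices to enlarge $K_1$.

For the third estimate, add the inequalities expressing that the two factors
of $\Theta$ are firmly nonexpansive. This gives
\[
\|\Theta\xi-\zeta\|^2\le\|\xi-\zeta\|^2-\tfrac12\|\xi-\Theta\xi\|^2
\qquad\text{for all }\zeta\in Z .
\]
The vector $(I-\gamma P)\xi-(I-\gamma P)\Theta\xi$ belongs to $\TT(\Theta\xi)$
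and has norm at most $\|\xi-\Theta\xi\|$. Part iv) of (H), applied to the
image of the ball under $\Theta$, yields
$d(\Theta\xi)\le\kappa\|\xi-\Theta\xi\|$. Hence
$(1+\frac1{2\kappa^2})d(\Theta\xi)^2\le d(\xi)^2$.

iii) Fix $\zeta\in Z$ and let $x=x^*+\eps_k\zeta$. By ii),
$\|T_kx-x\|=\eps_k\|\Theta_k\zeta-\Theta\zeta\|\le K_1\eps_k^2$. By
\eqref{residual}, we can take $\rho=\|\zeta\|+4K_1/\mu$.
\end{proof}

The next lemma is the key to the upper bound. At a distance of order $\eps_k$
from $\bar x_k$, the error on $\nabla F_\beta$ is a priori of order $1$. After
$O(k)$ short steps it is of order $\eps_k$.

\begin{lem}\label{L:core}
For every $D>0$ there are $E>0$ and an integer $G_1\ge1$ with the following
property. Let $k\ge1$, $\beta=\gamma/\eps_k$, $\|x-\bar x_k\|\le D\eps_k$ and
$l\ge G_1k-1$. Then $x'=T_k^{\,l}x$ satisfies
\[
\|\nabla F_\beta(x')-\nabla F_\beta(\bar x_k)\|\le E\eps_k
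\qquad\text{and}\qquad\|T_kx'-x'\|\le E\eps_k^2 .
\]
\end{lem}

\begin{proof}
Write $T_k^{\,i}x=x^*+\eps_k\xi_i$ and $\bar x_k=x^*+\eps_k\bar\xi$. Short
steps do not increase the distance to $\bar x_k$. So $\bar\xi$ and all the
$\xi_i$ lie in the ball with center $0$ and radius $D+\rho$. Take $K_1$ and
$\vartheta$ for this ball, and choose $G_1$ with $\vartheta^{G_1}\le\frac12$.
Below, the constants in $O(\cdot)$ do not depend on $k$, $l$ or $x$.

By Lemma~\ref{L:model} ii), $d(\xi_{i+1})\le\vartheta d(\xi_i)+K_1\eps_k$.
Since $\vartheta^l\le2^{-k}/\vartheta$,
\[
d(\xi_l)\le\vartheta^l\big(D+\rho+d(0)\big)+\frac{K_1\eps_k}{1-\vartheta}
=O(\eps_k).
\]
The case $x=\bar x_k$ gives $d(\bar\xi)=O(\eps_k)$. By Lemma~\ref{L:model} i),
\[
\gamma\|P\xi_l-P\bar\xi\|\le d(\xi_l)+d(\bar\xi)=O(\eps_k).
\]
Using Lemma~\ref{L:model} ii) again and $\|x'-\bar x_k\|\le D\eps_k$, we obtain
\[
\nabla F_\beta(x')-\nabla F_\beta(\bar x_k)
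=\nabla\Phi(x')-\nabla\Phi(\bar x_k)+\gamma(P\xi_l-P\bar\xi)+O(\eps_k)
=O(\eps_k).
\]
Finally, $\|\Theta\xi_l-\xi_l\|\le2d(\xi_l)$ because $\Theta$ is nonexpansive
and fixes $Z$. Hence
$\|T_kx'-x'\|\le\eps_k(2d(\xi_l)+K_1\eps_k)=O(\eps_k^2)$.
\end{proof}

\subsection{The upper bound: proof of Theorems \ref{T:upper} and
\ref{T:adaptive}}\label{SS:upper}

\begin{proof}[Proof of Theorem \ref{T:upper}]
Set $D=R/\eps_1+6\rho$, take $E$ and $G_1$ from Lemma~\ref{L:core}, and let
\[
G\ge G_0=\max\{G_1,\ 32/\mu,\ 64E^2/(\mu D^2)\}.
\]
Put $\nu=(1+\mu/G)^{-1}$. Since $1-\nu\ge\mu/(2G)$ and
$\nu^{G^2}\le(1+\mu G)^{-1}$, we have
\begin{equation}\label{choice}
E^2/G^2\le(1-\nu)D^2/32\qquad\text{and}\qquad\nu^{G^2}\le1/32 .
\end{equation}
We show by induction on $k$ that every iterate $x$ of stage $k$, including the
first and the last, satisfies
\begin{equation}\label{tube}
\|x-\bar x_k\|\le D\eps_k .
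\end{equation}
This is true for $x_1$, since $\|x_1-\bar x_1\|\le R+\rho\eps_1$.

Suppose that \eqref{tube} holds at the beginning of stage $k$. Let $r_j\eps_k$
be the distance to $\bar x_k$ after $j$ rounds of this stage, and assume
$r_j\le D$. The short steps of the next round do not increase this distance.
For the long step, use \eqref{long} with $x'=\bar x_k$, Lemma~\ref{L:core} and
\eqref{choice}:
\[
r_{j+1}^2\le\nu r_j^2+E^2/G^2\le\nu r_j^2+(1-\nu)D^2/32 .
\]
In particular $r_{j+1}\le D$, so \eqref{tube} holds throughout the stage. At
its end,
\[
r_{G^2}^2\le\nu^{G^2}D^2+D^2/32\le D^2/16 .
\]
By Lemma~\ref{L:model} iii), the last iterate $x$ of the stage satisfies
\[
\|x-\bar x_{k+1}\|\le\tfrac14D\eps_k+\rho(\eps_k+\eps_{k+1})
=(\tfrac12D+3\rho)\eps_{k+1}\le D\eps_{k+1}.
\]
This completes the induction.

If step $n$ belongs to stage $k$, then
$n\le\sum_{j\le k}G^2(Gj+1)\le2G^3k^2$ and $\|x_n-x^*\|\le(D+\rho)\eps_k$. The
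theorem follows with $K=2(D+\rho)\eps_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:adaptive}]
Each execution of (a) terminates because $T_1$ is a contraction. By
\eqref{residual}, it ends at a distance at most $R=4/(\mu\eps_1)+\rho\eps_1$
from $x^*$. Take $D$, $E$ and $G_0$ from the previous proof for this $R$. They
do not depend on $G$. If $G\ge G_0$, all steps of stage $k$ have length at
most $2D\eps_k$, by \eqref{tube}. The last short step of each round has length
at most $E\eps_k^2$, by Lemma~\ref{L:core}. So no interruption occurs once
$G\ge\max\{G_0,2D,E\}$.

Hence some execution of (b) is never interrupted. Let $G$ be its parameter,
which may be smaller than $G_0$, and consider a round of its stage $k$. By
\eqref{residual}, the last short step starts at a distance at most
$4G\eps_k/\mu$ from $\bar x_k$. Every iterate of the round is at a distance at
most $(Gk+1)G\eps_k$ from that starting point. With Lemma~\ref{L:model} iii),
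this gives $\|x_n-x^*\|=O(k2^{-k})$ during stage $k$. Since
$n\le n_0+2G^3k^2$ for a fixed $n_0$, the result follows.
\end{proof}

\subsection{Regularity: proof of Proposition \ref{P:class}}
Let $f=h\circ\Lambda+\Psi_2$. As $h\circ\Lambda$ is continuous and $\Psi_2$ is
an indicator function, $A+\beta\partial\Psi_2=A_0+\partial f$ for every
$\beta>0$, and this operator is maximal monotone. The sum of the last three
terms of \eqref{KKT} is contained in $N_C(x^*)$, so $x^*$ solves \eqref{VI}.
This proves Part i) of (H).

\subsubsection*{Part iii)}
Let $J=\{i:g_i(x^*)=0\}$ and
\[
\psi(\xi)=\tfrac12\|M\xi\|^2
+\tfrac12\sum_{i\in J}\langle\nabla g_i(x^*),\xi\rangle_+^2 .
\]
For $i\in J$ we have
$g_i(x^*+\eps\xi)=\eps\langle\nabla g_i(x^*),\xi\rangle+O(\eps^2)$ and
$\nabla g_i(x^*+\eps\xi)=\nabla g_i(x^*)+O(\eps)$. For $i\notin J$, the
function $\pi\circ g_i$ vanishes near $x^*$. The first expansion therefore
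holds with $P=\nabla\psi$.

Let $f_0=f'(x^*;\cdot)$. It is a positively homogeneous polyhedral function of
$\Lambda\xi$, and $f(x^*+\xi)=f(x^*)+f_0(\xi)$ for $\xi$ near $0$. Thus
$\partial f(x^*+\eps u)=\partial f_0(u)$ for $u$ bounded and $\eps$ small. Set
$B=A_0x^*+\partial f_0$ and $u=(I+B)^{-1}\xi$. Then
\[
x^*+\eps u=(I+\eps A_0+\eps\partial f)^{-1}
\Big(x^*+\eps\xi+\eps\big(A_0(x^*+\eps u)-A_0x^*\big)\Big).
\]
The last term of the argument is $O(\eps^2)$ and the resolvent is
nonexpansive. This gives the second expansion.

\subsubsection*{Part iv)}
Put $v_0=A_0x^*+\nabla\Phi(x^*)$. Then $\TT=\partial\phi$, where
$\phi=f_0+\langle v_0,\cdot\rangle+\gamma\psi$. By \eqref{KKT},
\[
\phi(\xi)\ge-\langle\eta,M\xi\rangle
-\sum_{i\in J}\nu_i\langle\nabla g_i(x^*),\xi\rangle_++\gamma\psi(\xi)
\ge-\frac1{2\gamma}\Big(\|\eta\|^2+\sum_{i\in J}\nu_i^2\Big).
\]
Let $V$ be the set of $\xi\in\ker\Lambda$ that are orthogonal to
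$\nabla g_i(x^*)$ for all $i\in J$. This subspace is closed and has finite
codimension, so $V+\ker M$ is closed. As $M$ has closed range, $M(V)$ is
closed. Take a basis of a complement of $V$. From each basis vector $w$,
subtract some $v\in V$ such that $Mv$ is the orthogonal projection of $Mw$
onto $M(V)$. We obtain a finite-dimensional complement $W$ with
$M(W)\perp M(V)$. Consequently
\[
\phi(v+w)=\phi(v)+\phi(w)\qquad\text{for }v\in V,\ w\in W .
\]

On $V$, the function $\phi(v)=\langle v_0,v\rangle+\frac\gamma2\|Mv\|^2$ is
bounded from below, so it is invariant under translation by $V\cap\ker M$. It
is strongly convex on the orthogonal complement of this space in $V$, because
$M(V)$ is closed. Hence $\phi|_V$ has a nonempty set $Z_V$ of minimizers, and
$\dist(v,Z_V)\le\kappa\|\nabla(\phi|_V)(v)\|$ for some $\kappa$ and all $v$.

On the finite-dimensional space $W$, the function $\phi$ is proper, convex,
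piecewise linear-quadratic and bounded from below. Such a function has a
nonempty set $Z_W$ of minimizers, and the graph of its subdifferential is a
finite union of polyhedra \cite[Corollary 11.16 and Proposition 12.30]{RW}. By
Robinson's theorem \cite{Rob}, a multifunction with such a graph is locally
upper Lipschitz. Applied to the inverse of the subdifferential at $0$, it
gives $\kappa',r>0$ such that $\dist(w,Z_W)\le\kappa'\|w^*\|$ whenever
$w^*\in\partial(\phi|_W)(w)$ and $\|w^*\|\le r$. For $w$ in a bounded set, the
restriction $\|w^*\|\le r$ is removed by enlarging $\kappa'$.

Now $Z=Z_V+Z_W$, and $v,w$ stay bounded when $v+w$ does. The orthogonal
projections onto $V$ and $W$ of a subgradient of $\phi$ at $v+w$ are
subgradients of $\phi|_V$ at $v$ and of $\phi|_W$ at $w$. Adding the two error
bounds proves Part iv).\qed

\subsection{The lower bound: proof of Theorem \ref{T:lower}}
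The objective contains a chain of coordinates $z^0,z^1,\dots$ The $j$-th link
of the chain acts only at points where two further components are feasible up
to an error $\theta^j$. A step that uses the link pushes these components away
from the feasible set. To bring them back, the iteration must produce an
exponentially small polynomial, and this has a cost proportional to $j$.

\subsubsection{The problem}
Let $Q=[1,2]^2$, with coordinates $(q,r)$ and Lebesgue measure. Set
\[
\HH=L^2(Q)\times\ell^2\big(\N;L^2(Q)\times\R\big),\qquad
x=\big(w,(y^j,z^j)_{j\ge0}\big).
\]
Superscripts on $y$ and $z$ are indices. Define
$Mx=\big(\sqrt r\,w,(\sqrt r\,y^j)_{j\ge0}\big)$, with values in
$L^2(Q)\times\ell^2(\N;L^2(Q))$. Then $I\le MM^*\le2I$.

Fix a smooth function $\chi:\R\to[0,1]$ that equals $1$ on
$(-\infty,\frac18]$ and $0$ on $[\frac14,\infty)$. On $(L^2(Q)\times\R)^2$,
let
\[
\omega(y,z,y',z')=z'\,\chi\big(\|y\|^2+(z-1)^2+\|y'\|^2+z'^2\big).
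\]
There is $K_0\ge1$ such that $\nabla\omega$ is bounded by $K_0$ and is
$K_0$-Lipschitz. Set $\theta=1/(4K_0)\le\frac14$ and
\[
\varphi_j(x)=\theta^{2j+1}\,
\omega\big(\theta^{-j}(y^j,z^j,y^{j+1},z^{j+1})\big).
\]
Then $\|\nabla\varphi_j\|\le\theta^j/4$, and $\nabla\varphi_j$ is
$\frac14$-Lipschitz. The series $\sum\varphi_j$ and $\sum\nabla\varphi_j$
converge uniformly. The terms with even $j$ depend on disjoint blocks of
variables, and so do the terms with odd $j$. Hence $\sum\nabla\varphi_j$ is
$\frac12$-Lipschitz. Define
\[
\Phi(x)=\frac12\int_Qq\Big(w^2+\sum_j(y^j)^2\Big)+\frac12\sum_j(z^j)^2
-z^0-\sum_j\theta^{j/2}\int_Qy^j-\sum_j\varphi_j(x).
\]
The Hessian of the quadratic part lies between $I$ and $2I$. So $\Phi$ is
$\frac12$-strongly convex and its gradient is $\frac52$-Lipschitz.

Let $x^*$ be given by $w=0$, $y^j=0$ and $z^j=\theta^j$. Since
$\theta^2<\frac18$, each $\varphi_j$ coincides with $\theta^{j+1}z^{j+1}$ near
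$x^*$. All the derivatives $\partial\Phi/\partial z^j$ therefore vanish at
$x^*$, which is thus the minimizer of $\Phi$ on $\ker M$. The starting point
$x_1$ has $w\equiv1$ and all other components equal to zero.

\subsubsection{The cost of a step}
Let $(x_n)$ satisfy \eqref{plane}. Put
\[
\tau_n(q,r)=1-a_nq-b_nr,\qquad\alpha_n=1+\log(1+2|a_n|+2|b_n|).
\]
We call $\alpha_n$ the \emph{cost} of step $n$. Observe that
\begin{equation}\label{cost}
\alpha_n\ge1\qquad\text{and}\qquad
\max\big\{|a_n|,\ |1-a_n|,\ \|\tau_n\|_{L^\infty(Q)}\big\}\le e^{\alpha_n-1}.
\end{equation}
The component $w$ prevents the average cost from being large.

\begin{claim}\label{C:budget}
If $\|x_N-x^*\|\le1$, then $\sum_{n<N}\alpha_n\le6N$.
\end{claim}

\begin{proof}
We first check that $\int_Q\log|\tau_n|\ge\alpha_n-6$. Let
$s=\max(|a_n|,|b_n|)$. If $s<\frac18$, then $|\tau_n|\ge\frac12$ on $Q$ and
$\alpha_n\le2$, which suffices. If $s\ge\frac18$, integrate first in the
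variable whose coefficient has modulus $s$. Since
$\int_1^2\log|t-t_0|\,dt\ge-\log(2e)$ for every real $t_0$, we get
$\int_Q\log|\tau_n|\ge\log s-\log(2e)$. As $\alpha_n\le1+\log(12s)$ and
$1+\log(24e)<6$, the inequality holds again.

Now $w_N=\prod_{n<N}\tau_n$ and $\|w_N\|\le1$. Jensen's inequality gives
\[
0\ge\log\|w_N\|\ge\int_Q\log|w_N|\ge\sum_{n<N}(\alpha_n-6).\qedhere
\]
\end{proof}

\subsubsection{The cost of a link}
Say that $\varphi_j$ is \emph{active} at $n$ if $\nabla\varphi_j(x_n)\ne0$. In
that case, by the definition of $\chi$,
\begin{equation}\label{active}
\|y_n^j\|\le\theta^j,\qquad\|y_n^{j+1}\|\le\theta^j,\qquad z_n^j>\theta^j/2 .
\end{equation}
Let $t_j$ be the first $n$ such that $z_n^j>\theta^j/2$, with $t_j=\infty$ if
there is none. Thus $\varphi_j$ is not active before $t_j$.

\begin{claim}\label{C:link}
If $t_{j+1}<\infty$, then $t_j<t_{j+1}$. Moreover, setting
$c_j=\sum_{t_j\le n<t_{j+1}}\alpha_n$, there is $m_j\in[t_j,t_{j+1})$ such
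that $\varphi_j$ is active at $m_j$ and $|a_{m_j}|\ge\theta e^{-c_j}$.
\end{claim}

\begin{proof}
For $n<t_{j+1}$ the function $\varphi_{j+1}$ is not active, so
\[
z_{n+1}^{j+1}=(1-a_n)z_n^{j+1}
+a_n\frac{\partial\varphi_j}{\partial z^{j+1}}(x_n).
\]
Since $z_1^{j+1}=0$, it follows that
\[
\frac{\theta^{j+1}}2<z^{j+1}_{t_{j+1}}
\le\frac{\theta^j}4\sum_m|a_m|\prod_{m<i<t_{j+1}}|1-a_i|,
\]
where the sum runs over the indices $m<t_{j+1}$ at which $\varphi_j$ is
active. There is at least one such index, and all of them are at least $t_j$.
Let $l=t_{j+1}-t_j$. The sum has at most $l$ terms, and by \eqref{cost} each
product is at most $e^{c_j-l}$. The sum is therefore at most
$e^{c_j}\max_m|a_m|$, and the claim follows.
\end{proof}

We need an elementary fact. There is an absolute constant $\Gamma>1$ such that
every polynomial $S(q,r)$ of degree less than $l$ satisfies
\begin{equation}\label{poly}
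\max\big\{|S(0,0)|,\ |\partial_qS(0,0)|\big\}\le\Gamma^l\|S\|_{L^2(Q)} .
\end{equation}
To see it, expand $S$ in products of the orthonormal Legendre polynomials of
$[1,2]$. There are at most $l^2$ coefficients, each bounded by $\|S\|$. By the
three-term recurrence, the values and derivatives of these polynomials at $0$
grow at most exponentially with the degree.

\begin{claim}\label{C:price}
Let $\sigma=\log2/\log(e^3\Gamma)$. If $j\ge9$ and $t_{j+2}<\infty$, then
$c_j+c_{j+1}\ge\sigma(j-9)$.
\end{claim}

\begin{proof}
Write $c=c_j+c_{j+1}$, $m=m_j$ and $y_n=y_n^{j+1}$. This component evolves
according to
\[
y_{n+1}=\tau_ny_n+a_n\big(\theta^{(j+1)/2}+v_n\big),
\]
where $v_n$ is the partial gradient of $\varphi_j+\varphi_{j+1}$ with respect
to $y^{j+1}$ at $x_n$. We have $\|v_n\|\le\theta^j$. By \eqref{active},
$v_n=0$ unless $\|y_n\|\le\theta^j$, and this last inequality holds both at
$n=m$ and at $n=m_{j+1}>m$.

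Let $n$ be the first index after $m$ with $\|y_n\|\le\theta^j$. Then
$t_j\le m<n<t_{j+2}$, and $v_i=0$ for $m<i<n$. Therefore
\[
y_n=(\tau_my_m+a_mv_m)\prod_{m<i<n}\tau_i+\theta^{(j+1)/2}S,
\qquad\text{where}\quad S=\sum_{m\le l<n}a_l\prod_{l<i<n}\tau_i .
\]
By \eqref{cost}, $\|S\|\le3e^c\theta^{(j-1)/2}$. The function $S$ is a
polynomial of degree less than $n-m\le c$. By \eqref{poly}, $|S(0,0)|$ and
$|\partial_qS(0,0)|$ are at most
\[
\Delta=3(e\Gamma)^c\,\theta^{(j-1)/2}.
\]
On the other hand, $S(0,0)=\sum a_l$ and $\partial_qS(0,0)=-\sum_{l<i}a_la_i$,
with indices in $[m,n)$. Since the steps are real, Claim~\ref{C:link} gives
\[
\theta^2e^{-2c}\le a_m^2\le\sum_{m\le l<n}a_l^2
=S(0,0)^2+2\,\partial_qS(0,0)\le\Delta^2+2\Delta .
\]
The left-hand side is at most $1$, so $\theta^2e^{-2c}\le3\Delta$ whether or
not $\Delta\le1$. As $\theta\le\frac14$, this yields
\[
(e^3\Gamma)^c\ge\tfrac19\,\theta^{(5-j)/2}\ge\tfrac19\,2^{j-5}\ge2^{j-9}.
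\qedhere
\]
\end{proof}

\subsubsection{Conclusion}
Fix $N\ge1$. If $\|x_N-x^*\|>1$, there is nothing to prove. Otherwise, let $J$
be the smallest integer greater than $11+\sqrt{24N/\sigma}$. Suppose that
$t_J\le N$. Then $t_0<t_1<\dots<t_J$ by Claim~\ref{C:link}, and
Claims~\ref{C:budget} and \ref{C:price} give
\[
12N\ge2\sum_{n<N}\alpha_n\ge\sum_{j=9}^{J-2}(c_j+c_{j+1})
\ge\frac\sigma2(J-11)^2>12N ,
\]
which is absurd. Hence $t_J>N$, so $z_N^J\le\theta^J/2$ and
\[
\|x_N-x^*\|\ge\tfrac12\theta^J\ge\tfrac12\,\theta^{12+\sqrt{24N/\sigma}}
\ge e^{-c'\sqrt N},
\]
where $c'$ depends only on $\theta$ and $\sigma$.\qed

\subsection{Short steps only: proof of Proposition \ref{P:short}}
i) Suppose that $\sum\|x_n-x^*\|<\infty$, and set
\[
v_n=\frac{x_n-x_{n+1}}{\lambda_n}-\beta_n\nabla\Psi_1(x_n)
\in Ax_{n+1}+\nabla\Phi(x_n).
\]
Since $\nabla\Psi_1(x^*)=0$ and $(\lambda_n\beta_n)$ is bounded, we have
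$\sum\lambda_n\|v_n\|<\infty$. As $\sum\lambda_n=\infty$, a subsequence of
$(v_n)$ tends to $0$. The graph of $A$ is closed, so
$0\in Ax^*+\nabla\Phi(x^*)$, contrary to the assumption.

ii) Here $x^*=(0,0)$. With $a=\lambda_n$ and $s=\lambda_n\beta_n$, step $n$
maps $(z,y)$ to
\[
z'=(1-a)z+s(y-z)_+,\qquad y'=(1-a)y+a-sy_+-s(y-z)_+ .
\]
Suppose that $z\ge0$ and $y+z\ge0$, as is the case for $x_1$. Then
$y_+\le y+z$. Since $a+s\le1$, we get $z'\ge(1-a)z\ge0$ and $y'+z'\ge a$. In
particular, both inequalities persist.

Let $V=\max\{5z,y+3z\}$, and let $V'$ be its value after the step. We have
$V'\ge y'+3z'\ge a$. We also have $V'\ge(1-a)V$. This is clear if $V=5z$.
Otherwise $y>2z$, and
\[
y'+3z'=(1-a)(y+3z)+a+s(y-2z)\ge(1-a)V .
\]
Thus $1=(1-a)+a\le V'/V+V'$, that is, $1/V'\le1/V+1$. Since $V=1$ at $x_1$, we
have $V\ge1/n$ at $x_n$. The result follows from $V\le5\|x_n\|$.\qed

\end{document}
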